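# Totally Asynchronous Quadratic Programming with Shared Estimates: An Asymptotically Sharp √(2πd) Gap in Block Diagonal Dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block diagonal dominance is a standard hypothesis under which agents can solve a set-constrained quadratic program without delay bounds. We determine, asymptotically in the block size $d$, how far it can be weakened. Let $\beta$ be the dominance ratio of a positive definite cost matrix after the best change of coordinates within blocks. Known results give the rate $\beta$ per communication cycle when $\beta<1$. We show that for every such matrix there are compact convex constraints that force a rate of at least $\min\{1,(1-o(1))\beta/\sqrt{2\pi d}\}$, and that prevent convergence once $\beta>(1+o(1))\sqrt{2\pi d}$. The bound uses schedules that reorder and repeat messages. It covers every deterministic algorithm whose agents transmit only their estimates and approach their block minimizers when their inputs stop changing. The last property is automatic if constraint sets are private and the algorithm recovers from transient message errors. We also construct matrices on which projected gradient descent matches the bound for all constraints, so the constant $\sqrt{2\pi}$ is optimal. Without constraints, the corresponding factor is exactly $d$.

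## I. Introduction

Large quadratic programs (QPs) are often solved by assigning one block of variables to each agent in a network. When communication delays cannot be bounded, the appropriate model is total asynchrony [2]. In this model, Ubl and Hale [1] showed that projected gradient descent solves set-constrained QPs with strictly block diagonally dominant cost matrices, and they gave a geometric rate per communication cycle. Later primal-dual and momentum methods also assume diagonal dominance [3], [4], and the general theory rests on contraction in block-maximum norms [5], [6].

For scalar blocks, one line of research explains this hypothesis. Chazan and Miranker [7] proved that a linear iteration converges under all asynchronous schedules exactly when the entrywise absolute value of its matrix has spectral radius below one. Refinements appear in [8], [9], and [10] gives a qualitative converse for general iterations. For vector blocks, dominance is no longer necessary, because it replaces each coupling matrix by its norm and ignores the directions in which couplings act. We know of no earlier quantitative converse for block dominance under set constraints.

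In this paper, we prove such a converse and show that it is asymptotically sharp. With blocks of size at most $d$, and after an optimal change of coordinates within blocks, the dominance condition and the rate of [1] can be improved by a factor of at most $(1+o(1))\sqrt{2\pi d}$ if all set constraints are to be allowed. This limit applies to each individual cost matrix, for any number of agents and any network. On some matrices, the algorithm of [1] achieves the full factor.

The lower bound covers the algorithms that we call *settling*. These are deterministic, transmit only estimates, and approach a block minimizer when their inputs are frozen. They may be nonlinear and use unlimited memory. Some restriction on messages is unavoidable, since agents that use time stamps and retransmission can emulate a synchronous method [17].

Other lower bounds for asynchronous optimization, such as [16], concern random updates with bounded delays. The work closest to ours in method concerns the $L^1$ joint spectral radius [11], [12]. For a finite family of $d\times d$ matrices, Morris [12, Prop. 3.1] shows that the infimum over bases of their average norm is at most $d^2$ times this radius. We use a version of the radius for walks in a graph, and symmetry gives a comparison with factor $d$. Our main step is to show that random subspace constraints reduce this factor to $(1+o(1))\sqrt{2\pi d}$. We borrow the invariant norm construction of [11], [12], the semidefinite lifting of [13], and the technique of revealing a random matrix one product at a time [14], [15].

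Section II gives background and problem statements, and Section III defines the algorithms considered. Section IV reduces lower bounds to sums over walks, and Section V proves the main lower bound. Section VI shows that it is sharp, Section VII gives a small example, and Section VIII concludes.

## II. Background and Problem Statement

### A. Quadratic Programming Background

Agent $i\in[N]:=\{1,\dots,N\}$ controls $x_i\in X_i\subset\mathbb R^{n_i}$. The agents minimize
$$f(x)=\tfrac12x^\top Qx+r^\top x$$
over $X=X_1\times\dots\times X_N$, and $\hat x$ denotes the minimizer. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\Pi_S$ for projection onto $S$, and $Q_{ij}$ for the blocks of $Q$.

**Assumption 1.** Each $X_i$ is non-empty, compact, and convex. △

**Assumption 2.** $Q$ is symmetric and positive definite, and $n_i\le d$ for all $i$. △

In the *unconstrained case*, Assumption 1 is replaced by $X_i=\mathbb R^{n_i}$. For stepsizes $\gamma_i>0$, the rate obtained in [1] is
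$$q=\max_i\Big(\|I-\gamma_iQ_{ii}\|+\gamma_i\sum_{j\ne i}\|Q_{ij}\|\Big).$$
Stepsizes with $q<1$ exist exactly when $Q$ is strictly block diagonally dominant, that is, when $\lambda_{\min}(Q_{ii})>\sum_{j\neq i}\|Q_{ij}\|$ for all $i$. This condition depends on the coordinates within each block, and we first remove that dependence.

**Definition 1.** Let $B_{ii}=0$, and let $B_{ij}=\|Q_{ii}^{-1/2}Q_{ij}Q_{jj}^{-1/2}\|$ for $i\ne j$. The *dominance ratio* $\beta=\beta(Q)$ is the spectral radius of $B$. ▲

**Lemma 1.** If $q<1$, then $\beta\le q$. Moreover, $q=\beta$ for some choice of stepsizes and of coordinates within blocks.

*Proof:* See Appendix A. ∎

### B. Problem Statements

By Lemma 1, the most that the analysis of [1] can give is the condition $\beta<1$ and the rate $\beta$. We ask how much room remains for the algorithms defined in Section III.

**Problem 1.** Find the supremum of $\beta(Q)$ over matrices for which some settling algorithm converges for all $r$, all $X$, and all executions. ◇

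**Problem 2.** Among matrices with $0<\beta<1$, find the supremum of the factor by which a settling algorithm can improve on the rate $\beta$, in the worst case over $r$, $X$, and executions. ◇

## III. Block-Based Multi-Agent Update Laws

At time $k$, agent $i$ stores its estimate $x_i(k)\in X_i$ and a copy $x_j(\tau_{ij}(k))$ of each other block, where $0\le\tau_{ij}(k)\le k$. It may change its estimate only at times in a set $K^i$. An *execution* is determined by $x(0)\in X$, the sets $K^i$, and the functions $\tau_{ij}$, subject to the following assumption.

**Assumption 3.** Every $K^i$ is infinite, and $\tau_{ij}(k)\to\infty$ as $k\to\infty$. △

As in [1], [2], the functions $\tau_{ij}$ need not be monotone. Values may therefore arrive out of order or more than once.

**Definition 2.** Let $k_0=0$. Let $k_{c+1}$ be the first time from which onward every stored estimate and copy comes from an update made at time $k_c$ or later. The number of *communication cycles* completed at time $k$ is $c(k)=\max\{c:k_c\le k\}$. With $\operatorname{err}(k)=\max_i|x_i(k)-\hat x_i|$, the *rate* of an execution is
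$$\limsup_{k\to\infty}\ \min\{1,\operatorname{err}(k)\}^{1/c(k)}.\qquad\blacktriangle$$

When messages arrive in order, these are the cycles of [1]. Define the *block minimizer* $\Phi_i(y)$ to be the minimizer of $f$ over $x_i\in X_i$ when the other blocks equal $y_j$. The only fixed point of $\Phi=(\Phi_1,\dots,\Phi_N)$ is $\hat x$.

**Definition 3.** In a *local algorithm*, each new estimate of agent $i$ lies in $X_i$ and is a deterministic function of $Q$, $r$, $X_i$, and the agent's entire history of estimates, copies, and update times. A local algorithm is *settling* if the following holds after any finite history: when agent $i$ holds fixed copies $y_j$ from then on and updates at every step, its estimate tends to $\Phi_i(y)$. ▲

The method of [1] is the following, where $y_j$ denotes agent $i$'s current copy of block $j$.

**Algorithm 1.** At each $k\in K^i$, set
$$x_i(k+1)=\Pi_{X_i}\Big[x_i(k)-\gamma_i\Big(Q_{ii}x_i(k)+\sum_{j\ne i}Q_{ij}y_j+r_i\Big)\Big].$$

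It is settling whenever $0<\gamma_i<2/\|Q_{ii}\|$, which includes all stepsizes allowed in [1]. In fact, because agents do not know one another's constraint sets, settling follows from fault tolerance alone.

**Lemma 2.** Fix $Q$ and $r$. Suppose that a local algorithm converges to $\hat x$ for every $X$ satisfying Assumption 1 and every execution, even when the copies held during a finite initial period are replaced by arbitrary vectors. Then it is settling for all such $X$.

*Proof:* Fix $i$, $X_i$, a finite history of agent $i$, and $y$. Take $X_j=\{y_j\}$ for $j\ne i$, so that $\hat x_i=\Phi_i(y)$. Reproduce the given history during the initial period. All later copies equal $y_j$, and the estimate must tend to $\hat x_i$. ∎

The change of variables $x_i\mapsto Q_{ii}^{1/2}x_i$ preserves the assumptions, the matrix $B$, the class of settling algorithms, convergence, and rates. From now on we therefore take
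$$Q=I-M,\qquad M_{ii}=0,\qquad M_{ji}=M_{ij}^\top,\qquad B_{ij}=\|M_{ij}\|.$$
Then $\Phi_i(y)=\Pi_{X_i}[\sum_jM_{ij}y_j-r_i]$, which is the update of Algorithm 1 with $\gamma_i=1$. We record the standard upper bound [2], [5].

**Lemma 3.** Suppose that norms $\|\cdot\|_i$ and a number $\theta<1$ satisfy
$$\|\Phi_i(y)-\Phi_i(y')\|_i\le\theta\max_j\|y_j-y_j'\|_j\quad\text{for all }i,y,y'.$$
Then every execution of Algorithm 1 with $\gamma_i=1$ has rate at most $\theta$.

*Proof:* Let $D=\max_j\|x_j(0)-\hat x_j\|_j$. No value of block $j$ is ever farther than $D$ from $\hat x_j$. By induction on $c$, every value stored from time $k_c$ onward is within $\theta^cD$. ∎

Perron vectors of the components of $B$ give a vector $w>0$ with $Bw\le\beta w$. The norms $|\cdot|/w_i$ then give the rate $\beta$ whenever $\beta<1$.

## IV. Lower Bounds via Sums over Walks

In this section we show that a schedule can make the contributions of all walks through the network add without cancellation.

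Let $P_i$ be an orthogonal projection on $\mathbb R^{n_i}$, and set $H_{ij}=P_iM_{ij}P_j$. For a walk $\omega=(i_0,\dots,i_T)$ of length $T$, let $H_\omega=H_{i_Ti_{T-1}}\cdots H_{i_1i_0}$. Let $\Lambda_T$ be the sum of $\|H_\omega\|$ over all walks of length $T$. This sequence is submultiplicative.

**Definition 4.** The *walk radius* of $H$ is $\sigma(H)=\lim_T\Lambda_T^{1/T}=\inf_T\Lambda_T^{1/T}$. ▲

**Lemma 4.** If $\sigma=\sigma(H)>0$, then there are seminorms $h_i\le|\cdot|$ on $\mathbb R^{n_i}$, not all zero, such that
$$\sum_jh_j(H_{ji}v)=\sigma h_i(v)\quad\text{for all }i\text{ and }v.\tag{1}$$

*Proof:* See Appendix B. ∎

**Lemma 5.** Let seminorms $h_i\le|\cdot|$, not all zero, satisfy (1) with some $\sigma>0$. Put $U_i=(\ker h_i)^\perp$ and $r=0$. Suppose that either

(a) $X_i$ is the closed unit ball of $U_i$ for every $i$, or

(b) $P_i=I$ and $X_i=\mathbb R^{n_i}$ for every $i$.

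Then every settling algorithm has an execution with rate at least $\min\{1,\sigma\}$. If $\sigma>1$, this execution does not converge to $\hat x$.

*Proof:* See Appendix C. ∎

Definition 4 bounds $\sigma(H)$ from above using walks of any one length. Symmetry gives a corresponding bound from below.

**Lemma 6.** For every $T\ge1$ and every nonnegative $w\in\mathbb R^N$,
$$\sigma(H)^T\sum_iw_i^2\operatorname{rank}P_i\ \ge\sum_{\omega=(i_0,\dots,i_T)}w_{i_0}w_{i_T}\|H_\omega\|.$$

*Proof:* See Appendix D. ∎

**Theorem 1.** Let $Q$ satisfy Assumption 2, and let $r=0$. In the unconstrained case, every settling algorithm has an execution with rate at least $\min\{1,\beta/d\}$, and this execution does not converge to $\hat x$ if $\beta>d$. The same holds for some $X$ that satisfies Assumption 1 and depends only on $Q$.

*Proof:* We may assume $\beta>0$. In Lemma 6, take $P_i=I$ and $T=1$, and let $w$ be a nonnegative unit eigenvector of $B$ for $\beta$. This gives $d\,\sigma(M)\ge w^\top Bw=\beta$. Now apply Lemmas 4 and 5. ∎

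## V. Lower Bound: Set-Constrained Case

Theorem 1 loses a factor of $d$ when an agent's neighbors act on mutually orthogonal directions. A constraint can mix those directions. We now show that some constraint always mixes them well enough.

Assume $\beta>0$. Restrict attention to a connected component of $B$ with spectral radius $\beta$, and set $P_i=0$ elsewhere. Let $w>0$ be the unit Perron vector of this component, and define
$$\mu_i=w_i^2,\qquad p_{ij}=\frac{B_{ij}w_j}{\beta w_i}.$$
Then $p$ is a reversible Markov chain with stationary law $\mu$, and $p_{ii}=0$. For each edge $\{i,j\}$, choose unit singular vectors $a_{ij}\in\mathbb R^{n_i}$ and $a_{ji}\in\mathbb R^{n_j}$ with
$$M_{ij}a_{ji}=B_{ij}a_{ij},\qquad M_{ji}a_{ij}=B_{ij}a_{ji}.$$
We measure the alignment of these vectors by
$$\eta_i=\max_{|u|=1}\sum_jp_{ij}|\langle a_{ij},u\rangle|,\qquad\eta=\sum_i\mu_i\eta_i.$$

### A. Random Reflections

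A *random reflection* of $\mathbb R^m$ is $J=ODO^\top$, where $O$ is a Haar-distributed orthogonal matrix and $D$ is diagonal, with $\lceil m/2\rceil$ entries equal to $1$ and the others equal to $-1$. The matrix $(I+J)/2$ is an orthogonal projection.

**Lemma 7.** Let $m\ge2$, let $J$ be a random reflection of $\mathbb R^m$, and let $|e|=1$.

(a) Almost surely, $e$ and $Je$ span a $J$-invariant plane. Given $Je$, the restriction of $J$ to the orthogonal complement of that plane is a random reflection.

(b) For any $a\in\mathbb R^m$ and $c\in\mathbb R$, the variable $G=|c+\langle a,Je\rangle|$ satisfies
$$\mathbb EG\ge\frac{m-1}{m+1}\sqrt{\frac2{\pi m}}\,|a|,\qquad\mathbb EG^2\le36(\mathbb EG)^2.$$

*Proof:* See Appendix E. ∎

Thus a fresh random projection transfers, on average, at least about $1/\sqrt{2\pi d}$ of a vector into any prescribed direction. The difficulty is that constraints are fixed once and for all, so a walk that returns to an agent meets the same projection again.

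### B. Selection of Constraints

When $\eta$ is large, we confine about half of the agents to lines, and walks of length two suffice. When $\eta$ is small, a returning walk rarely uses the part of a projection that it has already seen.

**Lemma 8.** There are projections $P_i$ with $\sigma(H)\ge\beta\eta/(8d^{1/4})$.

*Proof:* See Appendix F. ∎

**Lemma 9.** There are absolute constants $C$ and $d_0$ with the following property. If $d\ge d_0$ and $\eta<4d^{-1/4}$, then there are projections $P_i$ with
$$\sigma(H)\ge\big(1-Cd^{-1/30}\log d\big)\frac{\beta}{\sqrt{2\pi d}}.$$

*Proof:* See Appendix G. ∎

These lemmas give our main result.

**Theorem 2.** There are numbers $g_d\in[1,d]$ with
$$g_d\le\big(1+O(d^{-1/30}\log d)\big)\sqrt{2\pi d}$$
such that the following holds. For every $Q$ satisfying Assumption 2, there is an $X$ satisfying Assumption 1 for which, with $r=0$, every settling algorithm has an execution with rate at least
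$$\min\{1,\beta(Q)/g_d\}.$$
If $\beta(Q)>g_d$, this execution does not converge to $\hat x$.

*Proof:* Theorem 1 allows $g_d=d$ for every $d$, so let $d$ be large and $\beta>0$. If $\eta\ge4d^{-1/4}$, Lemma 8 gives $\sigma(H)\ge\beta/(2\sqrt d)>\beta/\sqrt{2\pi d}$. Otherwise Lemma 9 applies. In both cases, Lemmas 4 and 5(a) complete the proof. ∎

The constraints in Theorem 2 depend only on $Q$, while the schedule depends on the algorithm. The theorem also applies to the regularized problems of [1], with $Q+A$ in place of $Q$.

## VI. Sharpness of the Bounds

We next construct matrices for which no convex constraint mixes directions appreciably better than a random subspace does.

Fix positive integers $b$ and $\nu$ and a finite list $\mathcal C$ of unit vectors in $\mathbb R^\nu$. Set
$$\kappa(\mathcal C)=\max_{|u|=1}\frac1{|\mathcal C|}\sum_{a\in\mathcal C}|\langle a,u\rangle|.$$
Split $\mathbb R^{b\nu}$ into $b$ groups of $\nu$ coordinates, and place a copy of $\mathcal C$ in each group. This gives unit vectors $a_1,\dots,a_m$, where $m=b|\mathcal C|$.

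Take the agents to be the vertices of the complete bipartite graph $K_{m,m}$. Color its edges so that each vertex meets each of $m$ colors once. For $\beta>0$, set
$$M_{ij}=\frac\beta m\,a_\ell a_\ell^\top\quad\text{if edge }\{i,j\}\text{ has color }\ell,\tag{2}$$
and set all other blocks to zero. The dominance ratio of $Q=I-M$ is $\beta$.

**Lemma 10.** Let $\|x\|_*$ be the largest Euclidean norm of a group of $x$. For the matrix (2), the inequality in Lemma 3 holds in this norm with
$$\theta_0=\frac{\beta\kappa(\mathcal C)}b\ \text{ in the unconstrained case},\qquad\theta_1=\frac{1+\sqrt b}2\,\theta_0\ \text{ under Assumption 1}.$$
If $\theta_0<1$, then $Q$ is positive definite.

*Proof:* By scaling the estimates below, we may suppose $\max_j\|y_j-y_j'\|_*=1$. Let $z=\sum_jM_{ij}y_j-r_i$, and define $z'$ from $y'$ in the same way. Then
$$z-z'=\frac\beta m\sum_\ell c_\ell a_\ell\quad\text{with }|c_\ell|\le1.$$
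Testing against unit vectors within one group gives $\|z-z'\|_*\le\theta_0$, and hence $|z-z'|\le\sqrt b\,\theta_0$. The first bound also shows that the spectral radius of $M$ is at most $\theta_0$.

Write $\Pi_{X_i}=(I+R)/2$. The map $R=2\Pi_{X_i}-I$ is nonexpansive in the Euclidean norm because $X_i$ is closed and convex. Therefore
$$\|\Pi_{X_i}z-\Pi_{X_i}z'\|_*\le\tfrac12\|z-z'\|_*+\tfrac12|z-z'|\le\theta_1.\qquad∎$$

**Theorem 3.** There are numbers $g_d'\ge(1-O(d^{-1/3}))\sqrt{2\pi d}$ such that the following hold for every $\theta\in(0,1)$.

(a) Some $Q$ satisfying Assumption 2 has $\beta(Q)=\theta g_d'$, and on it Algorithm 1 with $\gamma_i=1$ has rate at most $\theta$ for all $r$, all $X$ satisfying Assumption 1, and all executions.

(b) In the unconstrained case, the same is true with $\beta(Q)=\theta d$.

*Proof:* For (b), take $\nu=1$, $\mathcal C=\{1\}$, and $b=d$, and apply Lemmas 10 and 3.

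For (a), we may assume $d\ge8$, since smaller $d$ are covered by $b=\nu=1$ and $g_d'=1$. Take $\nu=\lfloor d^{1/3}\rfloor$ and $b=\lfloor d/\nu\rfloor$. The functions $a\mapsto|\langle a,u\rangle|$ with $|u|=1$ are all 1-Lipschitz. By (3) in Appendix E, a list that approximates the uniform measure on the sphere closely enough therefore has
$$\kappa(\mathcal C)\le\Big(1+\frac1\nu\Big)\sqrt{\frac2{\pi(\nu-1)}}.$$
Lemmas 10 and 3 now give the claim with
$$g_d'=\frac{2b}{(1+\sqrt b)\,\kappa(\mathcal C)}\ge\frac{\sqrt{2\pi b(\nu-1)}}{(1+1/\nu)(1+1/\sqrt b)}=\big(1-O(d^{-1/3})\big)\sqrt{2\pi d}.\qquad∎$$

Together, Theorems 1–3 solve both problems.

**Theorem 4.** The suprema in Problems 1 and 2 both equal $(1+o(1))\sqrt{2\pi d}$ as $d\to\infty$. In the unconstrained case, both equal $d$ for every $d$.

*Proof:* Theorems 2 and 1 give the upper bounds. Theorem 3 gives the lower bounds, with $\theta\uparrow1$ for Problem 1 and with $\theta$ small enough that $\beta<1$ for Problem 2. ∎

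## VII. Example

The effect of constraints is already visible with six agents and $d=3$. In (2), take $\nu=1$, $\mathcal C=\{1\}$, $b=3$, and $\beta=3t$, so that $a_1,a_2,a_3$ are the coordinate vectors. Up to a permutation, $Q$ is a direct sum of nine copies of $\left[\begin{smallmatrix}1&-t\\-t&1\end{smallmatrix}\right]$.

Let every $P_i$ be the projection $P$ onto the plane where the three coordinates sum to zero. Since $\|Pa_\ell\|_1=4/3$, the seminorms $h_i(v)=\|Pv\|_1/\sqrt3$ satisfy (1) with $\sigma=4t/3$. Lemmas 3, 5, and 10 give the following picture.

| Range of $t$ | Conclusion |
|---|---|
| $t<1/3$ | $Q$ is strictly block diagonally dominant. |
| $t<\sqrt3-1\approx0.732$ | Algorithm 1 with $\gamma_i=1$ converges for all constraints. |
| $3/4<t<1$ | Every settling algorithm fails in some execution when $r=0$ and each $X_i$ is the unit disc of the sum-zero plane. |
| $t<1$ | Algorithm 1 with $\gamma_i=1$ converges without constraints. |

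This matrix is entrywise strictly diagonally dominant for every $t<1$. Entrywise dominance therefore does not guarantee convergence when a constraint couples the variables within a block.

## VIII. Conclusions

For settling algorithms that must handle all compact convex constraints, the block dominance condition and its rate can be improved by a factor of $(1+o(1))\sqrt{2\pi d}$ on some matrices, and by no more on any matrix. The error term in our lower bound decays slowly, and for small blocks the only explicit bound we prove is $g_d\le d$. Our schedules also reorder and repeat messages. The exact constrained factor for fixed $d\ge2$ and the factor under in-order delivery are not determined here.

## Appendix A

*Proof of Lemma 1:* Put $\lambda_i=\lambda_{\min}(Q_{ii})$ and $s_i=\sum_{j\ne i}\|Q_{ij}\|$. Then $q\ge|1-\gamma_i\lambda_i|+\gamma_is_i$. If $q<1$, this forces $s_i<\lambda_i$, and so
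$$q\ge\frac{s_i}{\lambda_i}(1-\gamma_i\lambda_i)+\gamma_is_i=\frac{s_i}{\lambda_i}.$$
For $i\ne j$ we have $B_{ij}\le\|Q_{ij}\|/\sqrt{\lambda_i\lambda_j}$. The matrix of these upper bounds, with zero diagonal, is similar to the one with entries $\|Q_{ij}\|/\lambda_i$. Hence $\beta\le\max_is_i/\lambda_i\le q$.

For the second claim, let $w>0$ consist of Perron vectors of the components of $B$, and substitute $x_i=w_iQ_{ii}^{-1/2}x_i'$. The new diagonal blocks are $w_i^2I$, and the other blocks have norms $w_iw_jB_{ij}$. Taking $\gamma_i=w_i^{-2}$ gives $q=\max_i(Bw)_i/w_i=\beta$. ∎

## Appendix B

*Proof of Lemma 4:* For $s>\sigma$, define
$$h_i^s(v)=|v|+\sum_{T\ge1}s^{-T}\sum_{\omega=(i,i_1,\dots,i_T)}|H_\omega v|.$$
These are norms, and they satisfy $\sum_jh_j^s(H_{ji}v)=s\,(h_i^s(v)-|v|)$.

Let $c_s=\max_i\max_{|v|=1}h_i^s(v)$. Summing over $i$ and over coordinate vectors $v$ gives
$$Nd\,c_s\ge\sum_{T\ge1}s^{-T}\Lambda_T\ge\sum_{T\ge1}(\sigma/s)^T.$$
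Thus $c_s\to\infty$ as $s\downarrow\sigma$. The functions $h_i^s/c_s$ are 1-Lipschitz, so along a subsequence they converge uniformly on the unit balls. The limits are seminorms bounded by $|\cdot|$, they are not all zero, and they satisfy (1). ∎

## Appendix C

*Proof of Lemma 5:* Equation (1) gives $\ker P_i\subset\ker h_i$ and $H_{ji}\ker h_i\subset\ker h_j$. Since $H_{ij}=H_{ji}^\top$, it follows that $U_i\subset\operatorname{range}P_i$ and $H_{ij}U_j\subset U_i$. In case (a), for $y\in X$ we therefore have
$$\Phi_i(y)=\frac{z}{\max\{1,|z|\}},\qquad z=\sum_jH_{ij}y_j.$$
In case (b) we have $\Phi_i(y)=z$. In both cases $\hat x=0$.

A *family* is a tuple $A=(A_1,\dots,A_N)$ of finite non-empty sets $A_i\subset\mathbb R^{n_i}$. Its *radius* is the largest norm of any of its points. It is *live* if some $A_j$ contains points $a,a'$ with $h_j(a-a')>0$. Unions of families are taken blockwise. Using Minkowski sums, define
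$$\Phi(A)_i=\{\Phi_i(y):y\in A_1\times\dots\times A_N\},\qquad\Psi(A)_i=\sum_jH_{ij}A_j.$$

*Step 1: If $A$ is live, then every $\Psi^T(A)$ is live and has radius at least $c_A\sigma^T$, for some $c_A>0$.*

Let $v=a-a'$ witness that $A_j$ is live. By (1), $h_i(H_{ij}v)>0$ for some $i$. The vector $H_{ij}v$ is a difference of two points of $\Psi(A)_i$, so $\Psi(A)$ is live. Induction gives the first claim.

The set $\Psi^T(A)_i$ is the Minkowski sum of the sets $H_\omega A_{i_0}$ over walks of length $T$ ending at $i$. Every signed sum $\sum\pm H_\omega v$ over such walks from $j$ to $i$ is thus a difference of two of its points. Choosing signs to agree in the best coordinate makes the norm of this sum at least $d^{-1}\sum|H_\omega v|$. Iterating (1) shows that the sum of $|H_\omega v|$ over all walks of length $T$ from $j$ is at least $\sigma^Th_j(v)$. We may therefore take $c_A=h_j(v)/(2Nd)$.

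*Step 2: If $A$ is live and $A_i\subset X_i$ for all $i$, then $\Phi(A)\cup\Phi^2(A)$ is live.*

In case (b), this follows from Step 1. In case (a), $h_i$ is a norm on $U_i$. If the claim failed, then $\Phi(A)$ and $\Phi^2(A)$ would both consist of the same single point $y$. Then $y=\Phi(y)$, so $y=0$. This forces $\Psi(A)=\{0\}$, contrary to Step 1.

*Step 3: A schedule can approximate $\Phi$ on families.*

Suppose that every point of $A_j$ is a past estimate of agent $j$. A *phase* with input $A$ first replaces all copies by points of $A$. It then treats each pair $(i,y)$ with $y\in\prod_jA_j$ in turn. Agent $i$ receives the copies $y_j$ for $j\ne i$ and updates alone, at least once, until its estimate is within a chosen tolerance of $\Phi_i(y)$. This takes finite time because the algorithm is settling. The final estimates of these runs form the phase's output family.

We chain phases by using each output as the next input. Since $\Phi$ is Lipschitz, small tolerances make any fixed number of successive outputs arbitrarily close to $\Phi(A),\Phi^2(A),\dots$ in Hausdorff distance. Liveness is preserved under sufficiently small perturbations.

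*Step 4: Construction of the execution.*

Start at any nonzero $x(0)\in X\cap\prod_iU_i$. Then $\Phi(x(0))-x(0)$ is a nonzero element of $\prod_iU_i$. Hence $x(0)$ and the output of one accurate phase together form a live family.

We continue in stages $m=1,2,\dots$, each with a live input $A$. Choose $T$ as follows.

1. If $\Phi^T(A)$ has radius at least $1$ for some $T\ge1$, take the least such $T$.
2. Otherwise $\Phi^T(A)=\Psi^T(A)$ for all $T$, and Step 1 forces $\sigma\le1$. Take $T\ge2$ so large that this family has radius at least $2\big(\frac{m}{m+1}\sigma\big)^{T-1}$.

In either case $\Phi^{T-1}(A)=\Psi^{T-1}(A)$ is live, so $\Phi^T(A)\cup\Phi^{T+1}(A)$ is live by Step 2. Run $T+1$ phases. Choose the tolerances so that the union of the last two outputs is live, and so that the output of phase $T$ has at least half the radius of $\Phi^T(A)$. That union is the input to the next stage.

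Every agent updates in every phase, and every delivered value is at most two phases old. Thus Assumption 3 holds. For $1\le t<T$, all values stored from the start of phase $t+1$ onward were computed in phase $t$ or later. By induction, $c(k)\ge T-1$ during phase $T$ of the stage.

Stage $m$ therefore contains a time $k$ at which either
$$\operatorname{err}(k)\ge\tfrac12\qquad\text{or}\qquad\min\{1,\operatorname{err}(k)\}^{1/c(k)}\ge\tfrac m{m+1}\sigma.$$
Since $c(k)\to\infty$, the rate is at least $\min\{1,\sigma\}$. If $\sigma>1$, the first alternative holds in every stage, and the execution does not converge to $\hat x$. ∎

## Appendix D

*Proof of Lemma 6:* Give tuples $Y=(Y_i)$ of $n_i\times n_i$ matrices the Frobenius inner product. Define
$$(\mathcal LY)_j=\sum_\omega\frac{H_\omega Y_{i_0}H_\omega^\top}{\|H_\omega\|},$$
where the sum runs over walks of length $T$ that end at $j$ and have $H_\omega\ne0$. Reversing a walk transposes $H_\omega$, so $\mathcal L$ is self-adjoint.

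Each term of $\mathcal L^m$ corresponds to a concatenation $\omega$ of walks $\omega_1,\dots,\omega_m$. Its operator norm is
$$\frac{\|H_\omega\|^2}{\prod_l\|H_{\omega_l}\|}\le\|H_\omega\|.$$
Hence $\|\mathcal L\|^m=\|\mathcal L^m\|\le\Lambda_{mT}$. Letting $m\to\infty$ gives $\|\mathcal L\|\le\sigma(H)^T$.

Now take $Y_i=w_iP_i$. Then $\langle Y,Y\rangle=\sum_iw_i^2\operatorname{rank}P_i$, and
$$\langle Y,\mathcal LY\rangle=\sum_\omega w_{i_0}w_{i_T}\frac{\|H_\omega\|_F^2}{\|H_\omega\|}\ge\sum_\omega w_{i_0}w_{i_T}\|H_\omega\|.\qquad∎$$

## Appendix E

*Proof of Lemma 7:* Let $u$ be uniform on the unit sphere of $\mathbb R^m$, and put $\kappa_m=\mathbb E|u_1|$. A standard Gaussian vector $g$ satisfies $\kappa_m\mathbb E|g|=\sqrt{2/\pi}$ and $\sqrt{m-1}\le\mathbb E|g|\le\sqrt m$. Therefore
$$\sqrt{\frac2{\pi m}}\le\kappa_m\le\sqrt{\frac2{\pi(m-1)}},\tag{3}$$
and the lower bound also holds for $m=1$.

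Write $Je=\alpha e+\sqrt{1-\alpha^2}\,\xi$. The variable $\alpha$ has the law of $u^\top Du$. Thus $|\alpha|<1$ almost surely, and
$$\mathbb E\alpha^2=\frac{(\operatorname{tr}D)^2+2m}{m(m+2)}\le\frac2{m+1}.$$
By orthogonal invariance, $\xi$ is uniform on the unit sphere of $e^\perp$ and independent of $\alpha$.

For (a), $J$ exchanges $e$ and $Je$, so it preserves their plane and has trace zero there. Its restriction to the complement is symmetric and orthogonal, with trace $\operatorname{tr}D$. Given $Je$, the law of this restriction is invariant under orthogonal conjugation. It is therefore a random reflection.

For (b), we may assume $a=\cos\psi\,e+\sin\psi\,e'$, where $e'$ is a unit vector orthogonal to $e$. In the basis $e,e'$, write the compression of $J$ as
$$\begin{bmatrix}z_0+z_1&z_2\\z_2&z_0-z_1\end{bmatrix}.$$
Rotating this plane fixes $z_0$ and rotates $(z_1,z_2)$ through twice the angle. Given $z_0$, the law of $(z_1,z_2)$ is therefore rotation invariant. Now
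$$\langle a,Je\rangle=z_0\cos\psi+(z_1\cos\psi+z_2\sin\psi).$$
Given $z_0$, the term in parentheses is symmetric and has the law of $z_2$. Shifting a symmetric variable cannot reduce its mean absolute value. Since $z_2=\sqrt{1-\alpha^2}\,\langle e',\xi\rangle$, we obtain
$$\mathbb EG\ge\mathbb E|z_2|\ge(1-\mathbb E\alpha^2)\,\kappa_{m-1}\ge\frac{m-1}{m+1}\sqrt{\frac2{\pi m}}.$$

Finally, $\mathbb Ez_2^2\le1/(m-1)$, so
$$\mathbb E\langle a,Je\rangle^2=\cos^2\psi\,\mathbb E\alpha^2+\sin^2\psi\,\mathbb Ez_2^2\le\frac2m\le9\pi(\mathbb EG)^2.$$
Hence $\mathbb EG^2\le(\mathbb EG)^2+\operatorname{Var}\langle a,Je\rangle\le(1+9\pi)(\mathbb EG)^2\le36(\mathbb EG)^2$. ∎

## Appendix F

*Proof of Lemma 8:* Let $u_i$ attain the maximum that defines $\eta_i$. Put each agent in a set $L$ independently with probability $1/2$. For $i\in L$, take $P_i=u_iu_i^\top$. For $j\notin L$, take $P_j=(I+J_j)/2$, where the $J_j$ are independent random reflections. For the latter projections and any fixed $z,z'$, Lemma 7(b) gives
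$$\mathbb E|\langle z,P_jz'\rangle|\ge\frac16\sqrt{\frac2{\pi d}}\,|z||z'|\ge\frac{|z||z'|}{8\sqrt d}.$$
This also holds when $n_j=1$, since then $P_j=1$.

Apply Lemma 6 with $T=2$ and weights $w_i\mathbf 1_{\{i\in L\}}$. Its left side is at most $\sigma(H)^2$. On the right side, keep only walks $(i,j,l)$ with $i,l\in L$ and $j\notin L$. Each walk along edges is kept with probability at least $1/8$, and when kept it has
$$\|H_\omega\|=|\langle M_{jl}u_l,P_jM_{ji}u_i\rangle|.$$
Using Cauchy–Schwarz and $\sum_jw_j^2=1$, we obtain
$$\mathbb E\,\sigma(H)^2\ge\frac1{64\sqrt d}\sum_j\Big(\sum_iw_i|M_{ji}u_i|\Big)^2\ge\frac1{64\sqrt d}\Big(\sum_{i,j}w_iw_j|M_{ji}u_i|\Big)^2.$$
We have $|M_{ji}u_i|\ge B_{ij}|\langle a_{ij},u_i\rangle|$ and $w_iw_jB_{ij}=\beta\mu_ip_{ij}$. The last sum is therefore at least $\beta\eta$, and some outcome has $\sigma(H)^2\ge\beta^2\eta^2/(64\sqrt d)$. ∎

## Appendix G

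*Proof of Lemma 9:* Put $T=\lceil d^{1/30}\rceil$, and assume $T>3$. Take $P_i=(I+J_i)/2$, where the $J_i$ are independent random reflections. Independently of them, let $i_0,\dots,i_{T+2}$ be a stationary walk of the chain $p$.

Write $\widehat M_{ij}=M_{ij}/B_{ij}$ on edges. Let $v_0$ be the first coordinate vector of $\mathbb R^{n_{i_0}}$, and define
$$v_{t+1}=\widehat M_{i_{t+1}i_t}P_{i_t}v_t\qquad(0\le t\le T).$$
The walk $(i_0,\dots,i_T)$ has probability $\beta^{-T}w_{i_0}w_{i_T}\prod_{t<T}B_{i_ti_{t+1}}$, and $\|\widehat M_{ij}\|=1$. Lemma 6 therefore gives
$$\mathbb E\,\sigma(H)^T\ge\frac{\beta^T}d\,\mathbb E|v_{T+1}|.\tag{4}$$

*Step 1: Revealing the reflections.*

Let $\mathcal F_t$ be generated by the whole walk and the vectors $J_{i_s}v_s$ with $s<t$. Define
$$S_t=\operatorname{span}\{v_s,\,J_{i_s}v_s:\ s<t,\ i_s=i_t\},\qquad\ell_t=\operatorname{dist}(v_t,S_t).$$
Then $\ell_0=1$, and $S_t$ is $J_{i_t}$-invariant. The vector $v_t$, the space $S_t$, and the action of $J_{i_t}$ on $S_t$ are $\mathcal F_t$-measurable. So is $S_{t+1}$, because $i_{t+1}\ne i_t$.

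Call step $t\le T$ *active* if $n_{i_t}\ge4T$ and $\ell_t>0$. At an active step, let $e_t=(v_t-\Pi_{S_t}v_t)/\ell_t$, and let $\xi_t$ be the normalized component of $J_{i_t}e_t$ orthogonal to $e_t$. At other steps, set $e_t=\xi_t=0$.

An active step reveals exactly $J_{i_t}e_t$. Applying Lemma 7(a) inductively at each agent gives two facts.

- If $n_{i_t}\ge4T$, the nonzero vectors $e_s,\xi_s$ with $s<t$ and $i_s=i_t$ form an orthonormal basis of $S_t$.
- At an active step, given $\mathcal F_t$, the restriction of $J_{i_t}$ to $S_t^\perp$ is a random reflection. Its dimension lies between $2T$ and $d$.

*Step 2: The gain in one step.*

Call an active step *good* if
$$|\Pi_{S_t}a_{i_ti_{t+1}}|\le1/T\qquad\text{and}\qquad|\Pi_{S_{t+1}}a_{i_{t+1}i_t}|\le1/T.$$
This event lies in $\mathcal F_t$. At a good step, put
$$b'=(I-\Pi_{S_{t+1}})a_{i_{t+1}i_t},\qquad a'=\widehat M_{i_ti_{t+1}}b'.$$
Then $|a'-a_{i_ti_{t+1}}|\le1/T$, so the component of $a'$ in $S_t^\perp$ has norm at least $1-2/T$. Since $|b'|\le1$ and $b'\perp S_{t+1}$,
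$$\ell_{t+1}\ge|\langle b',v_{t+1}\rangle|=|\langle a',P_{i_t}v_t\rangle|=\Big|c_t+\frac{\ell_t}2\langle a',J_{i_t}e_t\rangle\Big|=:G_t,$$
where $c_t$ is $\mathcal F_t$-measurable. Lemma 7(b) on $S_t^\perp$ yields
$$\mathbb E[G_t\mid\mathcal F_t]\ge\zeta\ell_t,\qquad\zeta:=\frac{1-3/T}{\sqrt{2\pi d}}.$$

Set $\varphi_t=G_t/\mathbb E[G_t\mid\mathcal F_t]$ at good steps and $\varphi_t=1$ at all others. Then
$$\mathbb E[\varphi_t\mid\mathcal F_t]=1,\qquad\mathbb E[\varphi_t^2\mid\mathcal F_t]\le36,$$
and $\ell_{t+1}\ge\zeta\varphi_t\ell_t$ at good steps. The products $W_t=\prod_{s<t}\varphi_s$ form a nonnegative martingale, with mean one given the walk. Write $W=W_{T+1}$.

*Step 3: The event on which the gains multiply.*

Define
$$Z=\sum_{0\le s<t\le T+1}\ \sum_{y=e_s,\,\xi_s}\mathbf 1_{\{i_t=i_s\}}\Big(|\langle a_{i_ti_{t+1}},y\rangle|+|\langle a_{i_ti_{t-1}},y\rangle|\Big).$$
Let $\mathcal E$ be the event that $Z\le1/T$ and $n_{i_t}\ge4T$ for all $t\le T+1$. On $\mathcal E$, the bases from Step 1 show that every step with $\ell_t>0$ is good. Thus $\ell_{t+1}\ge\zeta\varphi_t\ell_t$ for all $t\le T$ on this event, and
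$$\mathbb E|v_{T+1}|\ge\zeta^{T+1}\,\mathbb E[W\mathbf 1_{\mathcal E}].\tag{5}$$

*Step 4: The complement of $\mathcal E$ has small weight.*

The sum $Z$ has at most $2(T+2)^2$ terms, each of the form
$$V=\mathbf 1_{\{i_t=i_s\}}|\langle a_{i_ti_{t\pm1}},y\rangle|\in[0,1].$$
Fix one such term. Condition on $i_0,\dots,i_s$ and on all the reflections, and write $i=i_s$. This determines $y$, and the rest of the walk is the chain $p$ started at $i$. For the sign $+$, the conditional mean of $V$ is
$$(p^{t-s})_{ii}\sum_jp_{ij}|\langle a_{ij},y\rangle|\le\eta_i.$$
For the sign $-$, reversibility shows that it is
$$\sum_j(p^{t-s-1})_{ij}\,p_{ji}|\langle a_{ij},y\rangle|=\sum_jp_{ij}\,(p^{t-s-1})_{ji}|\langle a_{ij},y\rangle|\le\eta_i.$$

Let $\mathcal G_s\subset\mathcal F_s$ be generated by $i_0,\dots,i_s$ and the vectors $J_{i_u}v_u$ with $u<s$. The preceding bounds give
$$\mathbb E[V^2\mid\mathcal G_s]\le\mathbb E[V\mid\mathcal G_s]\le\eta_{i_s}.$$
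Each $\varphi_u$, including its normalizing constant, depends only on $i_0,\dots,i_{u+1}$ and the vectors revealed through step $u$. Hence $W_s$ is $\mathcal G_s$-measurable. Also, $V$ is $\mathcal F_{s+1}$-measurable. The martingale property, conditional Cauchy–Schwarz given $\mathcal G_s$, and Jensen's inequality now give
$$\mathbb E[WV]=\mathbb E[W_s\varphi_sV]\le6\,\mathbb E\big[W_s\sqrt{\eta_{i_s}}\big]=6\,\mathbb E\sqrt{\eta_{i_s}}\le6\sqrt\eta.$$
It follows that
$$\mathbb E[W\mathbf 1_{\{Z>1/T\}}]\le T\,\mathbb E[WZ]\le12T(T+2)^2\sqrt\eta.$$

It remains to account for small blocks. Averaging over $u$ in the definition of $\eta_i$ gives $\eta_i\ge\kappa_{n_i}$. By (3), $n_i<4T$ therefore implies $\eta_i>1/(3\sqrt T)$. Such agents have total $\mu$-measure at most $3\sqrt T\eta$. Since $W$ has mean one given the walk, and $\eta<4d^{-1/4}$,
$$\mathbb E[W\mathbf 1_{\mathcal E^c}]\le3(T+2)\sqrt T\,\eta+12T(T+2)^2\sqrt\eta=O(d^{-1/40}).$$

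*Step 5: Conclusion.*

For $d$ above an absolute constant $d_0$, Step 4 gives $\mathbb E[W\mathbf 1_{\mathcal E}]\ge1/2$. By (4) and (5), some choice of reflections then satisfies $\sigma(H)^T\ge\beta^T\zeta^{T+1}/(2d)$. For that choice,
$$\sigma(H)\ge\beta\zeta\Big(\frac\zeta{2d}\Big)^{1/T}=\Big(1-O\Big(\frac{\log d}T\Big)\Big)\frac\beta{\sqrt{2\pi d}}.\qquad∎$$
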